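\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{que}[thm]{Question}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}

\title{Discrete unitary invariance and a H\"older inequality for free fermions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Marcus and Geneson evaluated sums of determinants over signed permutation matrices. We use sums over unsigned permutations to prove that H\"older's inequality holds with exponent $2$ for any number of operators, each even or odd, on disjoint sets of modes of a finite fermionic Gaussian state. In particular, $\E\prod_j|f_j|\le\prod_j\|f_j\|_2$ for arbitrary functions of disjoint regions of a determinantal point process with a Hermitian kernel. The exponent is optimal. For states of definite parity paired with their complex conjugates, we deduce that Gaussian fidelity is multiplicative. For Gaussian states paired in this way, the largest overlap with a product of local states of definite parity is multiplicative and has a Gaussian maximizer.
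\end{abstract}

Marcus \cite{marc} showed that summing certain determinants over signed permutation matrices produces unitarily invariant functions. Geneson \cite{gen} extended the formulas to cyclic products of $d$ determinants, and ended with a question of Marcus on whether the signs can be removed. In these formulas each permutation enters one minor, and its inverse enters one minor.

We consider sums without signs in which the same permutations enter many determinants. The average over permutations of $n$ copies of a system is a projection, and its range contains the $n$th tensor power of every even vector. A bound on such a sum therefore gives an inequality for arbitrary vectors. Only the exponential growth rate in $n$ matters, so no exact formula is needed.

To state the result, let $a_s^*=e_s\wedge\cdot$ act on the exterior algebra $\Lambda(\C^m)$, and put $\gamma_{2s-1}=a_s+a_s^*$ and $\gamma_{2s}=i(a_s^*-a_s)$. For $S\subset[2m]$, let $\gamma_S$ be the product of the $\gamma_a$, $a\in S$, in increasing order. An operator is \emph{even} (\emph{odd}) if it is a combination of the $\gamma_S$ with $|S|$ even (odd). A state $\tau$ is \emph{Gaussian}, or quasi-free, if there is a skew-symmetric \emph{covariance matrix} $C$ with $\tau(\gamma_S)=\Pf(C_S)$ for all $S$. Here $C_S$ is a principal submatrix, and Pfaffians of odd order are zero.

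Partition the set of modes $[m]$ into intervals $B_1,\dots,B_d$, called \emph{blocks}. The operators $a_s,a_s^*$ with $s\in B_j$ generate a full matrix algebra $\A_j$ of size $2^{|B_j|}$. We use its own trace and Hilbert--Schmidt norm $\|\cdot\|_2$. Let $\sigma_j\in\A_j$ be the density matrix of the restriction of $\tau$ to $\A_j$.

\begin{thm}\label{holder}
If $\tau$ is Gaussian and each $A_j\in\A_j$ is even or odd, then
\[
|\tau(A_1\cdots A_d)|\le\prod_{j=1}^d\big\|\sigma_j^{1/4}A_j\sigma_j^{1/4}\big\|_2
\le\prod_{j=1}^d\tau(A_j^*A_j)^{1/4}\,\tau(A_jA_j^*)^{1/4}.
\]
\end{thm}

The usual H\"older inequality for $d$ factors needs exponent $d$. Here the exponent is $2$ and the constant is $1$, for blocks of any number and size, and with no assumption on the decay of correlations. Carlen, Lieb and Loss \cite{cll1,cll2} discovered this phenomenon for the coordinates of a uniform point on a sphere and of a uniform permutation. Carlen and Lieb \cite{cl} proved Brascamp--Lieb inequalities for fermions in the tracial state $C=0$, in which disjoint blocks are uncorrelated.

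We give two kinds of applications. The first is to determinantal point processes with Hermitian kernels. On a finite set, negative association \cite{lyons} and the Cauchy--Schwarz inequality give $\E\prod f_j\le\prod\|f_j\|_2$ for nonnegative \emph{monotone} functions of disjoint blocks, and Pemantle and Peres \cite{pp} proved concentration for \emph{Lipschitz} functions. We obtain the product inequality, and concentration for sums over blocks, with neither hypothesis.

The second is to Gaussian maximizers. For commuting variables the basic theorem is due to Lieb \cite{lieb}, and Gao and Adesso \cite{ga} recently proved Gaussian optimality for the bipartite geometric entanglement of bosonic Gaussian states. For fermions, both Gaussian optimality and additivity can fail for other quantities \cite{adesso,salek}. We prove both for the geometric entanglement, among any number of parties, of a pure Gaussian state taken together with its complex conjugate. We also prove that Gaussian fidelity, which arises in the simulation of fermionic circuits \cite{dk}, is multiplicative on conjugate pairs of states of definite parity with any number of modes. Reardon-Smith \cite{rs} proved its multiplicativity when one factor is the four-mode state $(1+e_1\wedge e_2\wedge e_3\wedge e_4)/\sqrt2$.

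Several ingredients of the proof are borrowed. Projecting onto symmetric tensors to bound overlaps is standard \cite{harrow}. Vontobel \cite{von} studied averages of partition functions over random covers. The semicontinuity argument for determinants is in the spirit of L\"uck \cite{luck}, and square sums over non-backtracking paths are used as in Bordenave and Collins \cite{bc}.

Section \ref{bound} bounds the permutation sum, and Section \ref{proof} proves Theorem \ref{holder}. Sections \ref{dpp} and \ref{max} contain the applications. Section \ref{signs} returns to the question about sign matrices and answers a version of it at the exponential scale.

\section{A bound for $\sum_{P}|\det(I+K_n^*\hat PK_n\hat P^T)|$}\label{bound}

Let $\mathscr{P}_n$ denote the group of $n\times n$ permutation matrices. Fix a partition of $[N]$ into intervals $B_1,\dots,B_d$. For $K\in\C^{N\times N}$, write $K_{jl}$ for the blocks of $K$ and $\D(K)$ for its block diagonal part. Given $n\times n$ orthogonal matrices $U=(U_1,\dots,U_d)$, define
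\[
K_n=K\otimes I_n,\qquad \hat U=\bigoplus_{j=1}^d I_{B_j}\otimes U_j,\qquad
Z_K(U)=\det(I+K_n^*\hat UK_n\hat U^T).
\]

Call $K$ \emph{admissible} if $K^T=-K$, $\D(K)=0$, and
\begin{equation}\label{adm}
\D(KWK^*)\le W
\end{equation}
for some diagonal matrix $W$ with positive diagonal entries. Taking complex conjugates in (\ref{adm}) shows that $\D(K^*WK)\le W$ as well.

Say that $P\in\mathscr{P}_n^d$ is \emph{$(\ell,\delta)$-free} if $\tr w(P)\le\delta n$ for every nontrivial reduced word $w$ of length at most $\ell$ in $d$ free generators. We first check that the other tuples are too rare to affect an exponential growth rate.

\begin{lem}\label{free}
Fix $\ell\ge1$ and $\delta>0$, and let $p_n$ be the probability that a uniform $P\in\mathscr{P}_n^d$ is not $(\ell,\delta)$-free. Then $p_n^{1/n}\to0$.
\end{lem}

\begin{proof}
Let $\pi_1,\dots,\pi_d$ be the permutations. Form the multigraph on $[n]$ with an edge from $x$ to $\pi_j(x)$ for each pair $(x,j)$. Ignoring directions, a ball of radius $\ell$ has at most $\Delta=(2d+1)^\ell$ vertices. Reveal the edges in the order $\pi_1(1),\dots,\pi_1(n),\pi_2(1),\dots$. Call an edge \emph{bad} if its endpoints are at distance at most $\ell$ in the graph of the earlier edges.

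If $x\le n-\sqrt n$, then given the past, $\pi_j(x)$ is uniform on at least $\sqrt n$ values. So this edge is bad with conditional probability at most $\Delta/\sqrt n$. Put $\eta=\delta/(2\Delta)$. For large $n$, the probability that at least $\eta n$ of these edges are bad is at most $2^{dn}(\Delta/\sqrt n)^{\eta n}$, whose $n$th root tends to $0$. Otherwise there are at most $\eta n+d(\sqrt n+1)\le2\eta n$ bad edges in all.

A fixed point of a nontrivial reduced word of length at most $\ell$ starts a closed walk of that length which never immediately reverses an edge. The edges of this walk contain a cycle, possibly a loop or a double edge, and the last revealed edge of the cycle is bad. Thus the fixed point is within distance $\ell$ of the initial vertex of a bad edge. There are at most $2\eta n\Delta=\delta n$ such points.
\end{proof}

\begin{lem}\label{sum}
If $K$ is admissible and $s>0$, then
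\[
\limsup_{n\to\infty}\Big(\frac1{(n!)^d}\sum_{P\in\mathscr{P}_n^d}|Z_K(P)|^s\Big)^{1/n}\le1.
\]
\end{lem}

\begin{proof}
First take any sequence of tuples $P\in\mathscr{P}_n^d$, with $n\to\infty$, along which $\tr w(P)/n\to0$ for every nontrivial reduced word $w$. We claim that
\begin{equation}\label{claim}
\limsup\frac1n\log|Z_K(P)|\le0.
\end{equation}

Let $M=K_n^*\hat PK_n\hat P^{-1}$ and fix $r\ge1$. The $(j_0,j_{2r})$ block of $M^r$ is the sum of $K_{\mathbf j}\otimes w_{\mathbf j}(P)$ over the sequences $\mathbf j=(j_0,\dots,j_{2r})$ with these endpoints, where
\begin{align*}
K_{\mathbf j}&=(K^*)_{j_0j_1}K_{j_1j_2}\cdots(K^*)_{j_{2r-2}j_{2r-1}}K_{j_{2r-1}j_{2r}},\\
w_{\mathbf j}(P)&=P_{j_1}P_{j_2}^{-1}\cdots P_{j_{2r-1}}P_{j_{2r}}^{-1}.
\end{align*}
Since $\D(K)=0$, we may assume that consecutive indices differ. The words $w_{\mathbf j}$ are then reduced and nontrivial, and those in the same block are distinct. Hence
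\[
\frac1n\tr M^r\to0,\qquad \frac1n\|M^r\|_2^2\to\sum_{\mathbf j}\|K_{\mathbf j}\|_2^2=\tr\Phi^r(I),
\]
where $\Phi(Y)=\D(K^*\D(KYK^*)K)$. The map $\Phi$ preserves the positive semidefinite order, and $\Phi(W)\le W$. Therefore $\tr\Phi^r(I)\le c$, where $c=\tr W/\min_aW_{aa}$ does not depend on $r$.

Let $\theta_n$ give mass $1/n$ to each eigenvalue of $M$, counted with multiplicity. These measures have total mass $N$ and are supported in $|z|\le\|K\|^2$. Pass to a subsequence which realizes the upper limit in (\ref{claim}) and along which $\theta_n$ converges weakly, say to $\theta$. Schur's inequality gives $\int|z|^{2r}d\theta_n\le\|M^r\|_2^2/n$. Thus
\[
\int z^r\,d\theta=0\quad\text{and}\quad\int|z|^{2r}\,d\theta\le c\qquad\text{for all }r\ge1.
\]
The second condition forces $\theta$ to be supported in the closed unit disc. The first then gives $\int\log|1+tz|\,d\theta=0$ for $0<t<1$. On that disc $|1+z|\le\frac2{1+t}|1+tz|$. By upper semicontinuity of $\log|1+z|$,
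\[
\limsup\int\log|1+z|\,d\theta_n\le\int\log|1+z|\,d\theta\le N\log\frac2{1+t}.
\]
Letting $t\to1$ proves (\ref{claim}).

Now fix $\epsilon>0$. There are $\ell$ and $\delta$ such that $|Z_K(P)|\le e^{\epsilon n}$ for all large $n$ and all $(\ell,\delta)$-free $P$, since otherwise a diagonal sequence would contradict (\ref{claim}). Every $P$ satisfies $|Z_K(P)|\le(1+\|K\|^2)^{Nn}$. So the average in the lemma is at most $e^{s\epsilon n}+p_n(1+\|K\|^2)^{sNn}$, and the last term tends to $0$ by Lemma \ref{free}.
\end{proof}

\section{From permutation sums to the H\"older inequality}\label{proof}

The increasing products $e_S$, $S\subset[N]$, form an orthonormal basis of $\Lambda(\C^N)$. A vector has \emph{definite parity} if it involves only sets of even size or only sets of odd size. A matrix $U$ acts on $\Lambda(\C^N)$ by the operator $\Lambda(U)$ whose entries are the minors $[U]_{S,T}$. For skew-symmetric $K$, let
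\[
\Omega_K=\exp\Big(\sum_{a<b}K_{ab}\,e_a\wedge e_b\Big)=\sum_S\Pf(K_S)e_S.
\]
Clearly $\Lambda(U)\Omega_K=\Omega_{UKU^T}$ and $\Omega_{K\oplus L}=\Omega_K\wedge\Omega_L$. The Pfaffian form of the Cauchy--Binet formula \cite[Chapter 12]{ps} states that $\langle\Omega_K,\Omega_L\rangle^2=\det(I+K^*L)$. In particular,
\begin{equation}\label{cb}
\langle\Omega_{K_n},\Lambda(\hat U)\Omega_{K_n}\rangle^2=Z_K(U).
\end{equation}

\begin{lem}\label{pf}
Let $K$ be admissible, and let each $f_j\in\Lambda(\C^{B_j})$ have definite parity. Then $|\langle f_1\wedge\dots\wedge f_d,\Omega_K\rangle|\le\prod_j\|f_j\|$.
\end{lem}

\begin{proof}
Assume that $\|f_j\|=1$, and let $\epsilon_j\in\{0,1\}$ be the parity of $f_j$. Let $\alpha$ be the inner product to be bounded. Regard $\C^N\otimes\C^n$ as $n$ copies of $\C^N$, and mark the $x$th copy by a superscript $(x)$. The unit vector
\[
v=\bigwedge_{x=1}^n\big(f_1^{(x)}\wedge\dots\wedge f_d^{(x)}\big)
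\]
satisfies $\langle v,\Omega_{K_n}\rangle=\alpha^n$, because $\Omega_{K_n}=\bigwedge_x\Omega_K^{(x)}$.

For $P\in\mathscr{P}_n^d$, the operator $\Lambda(\hat P)$ permutes the factors of $v$. Even factors are central and odd factors anticommute, so $\Lambda(\hat P)v=\chi(P)v$ with $\chi(P)=\prod_j\sgn(P_j)^{\epsilon_j}$. Hence $v$ is in the range of the orthogonal projection $\Pi=(n!)^{-d}\sum_P\chi(P)\Lambda(\hat P)$. By (\ref{cb}),
\[
|\alpha|^{2n}\le\langle\Omega_{K_n},\Pi\,\Omega_{K_n}\rangle\le\frac1{(n!)^d}\sum_{P\in\mathscr{P}_n^d}|Z_K(P)|^{1/2}.
\]
Take $n$th roots and apply Lemma \ref{sum}.
\end{proof}

Call $H$ \emph{quadratic} if it is a real linear combination of the operators $i\gamma_a\gamma_b$, $a<b$. A nonzero vector is Gaussian if the state it defines is Gaussian; such a vector has definite parity. The next lemma collects the standard facts that we need.

\begin{lem}[see \cite{bravyi,ps}]\label{facts}\leavevmode
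\begin{enumerate}
\item[(a)] The covariance matrices of Gaussian states are the skew-symmetric Hermitian matrices with $\|C\|\le1$. A real orthogonal change of the generators $\gamma_a$ does not change the class of Gaussian states.
\item[(b)] Every Gaussian density matrix has the form $V\operatorname{diag}(q_S)V^*$, where $V=e^{iH}$ with $H$ quadratic, and $q_S=\prod_{s\in S}p_s\prod_{s\notin S}(1-p_s)$ with $0\le p_s\le1$.
\item[(c)] Restrictions to blocks, complex conjugates, and products on disjoint sets of modes of Gaussian states are Gaussian. If $\tau$ is Gaussian and $H$ is quadratic, then so are $A\mapsto\tau(e^{-iH}Ae^{iH})$ and $A\mapsto\tau(e^{H/2}Ae^{H/2})/\tau(e^H)$.
\item[(d)] The vectors $\Omega_K$ are Gaussian, and their multiples are dense among the even Gaussian vectors.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{holder}]
The second inequality is Cauchy--Schwarz, applied to $\tr(A_j^*\sigma_j^{1/2}A_j\sigma_j^{1/2})$. For the first, we may assume by continuity that $\|C\|<1$. Partition $[2m]$ into the blocks $\hat B_j=\{2s-1,2s:s\in B_j\}$.

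After an orthogonal change of generators inside each block, the only nonzero entries of $\D(C)$ are in positions $(2s-1,2s)$ and $(2s,2s-1)$. Put
\[
R_s=i\gamma_{2s-1}\gamma_{2s},\qquad t_s=\tau(R_s),\qquad w_{2s-1}=w_{2s}=\sqrt{1-t_s^2}>0.
\]
Then $\sigma_j=\prod_{s\in B_j}(1+t_sR_s)/2$, and $W=\operatorname{diag}(w_a)$ satisfies $W^2=I-\D(C)^2$.

Obtain $u_S$ from $\gamma_S$ by replacing $\gamma_{2s-1}\gamma_{2s}$ with $\gamma_{2s-1}\gamma_{2s}-C_{2s-1,2s}$ whenever both indices lie in $S$. A Pfaffian is affine in the entry $C_{2s-1,2s}$, and the coefficient of that entry is the Pfaffian with these two adjacent indices deleted. Therefore
\begin{equation}\label{wick}
\tau(u_S)=\Pf(C^\circ_S),\qquad\text{where }C^\circ=C-\D(C).
\end{equation}

Give $\A_j$ the inner product $\tr(A^*\sigma_j^{1/2}A'\sigma_j^{1/2})$, whose norm is the one in the theorem. Consider first a single mode $s$, with $\sigma=(1+t_sR_s)/2$. Its two generators anticommute with $R_s$, so $\sigma^{1/2}\gamma_a\sigma^{1/2}=\frac12w_a\gamma_a$. It follows that
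\[
1,\qquad\gamma_{2s-1},\qquad\gamma_{2s},\qquad\gamma_{2s-1}\gamma_{2s}-C_{2s-1,2s}=-i(R_s-t_s)
\]
are orthogonal, with squared norms $1,w_{2s-1},w_{2s},w_{2s-1}w_{2s}$. For several modes, the inner product of $u_S$ and $u_{S'}$ is, up to sign, the product of the one-mode inner products. So the $u_S$ with $S\subset\hat B_j$ are an orthogonal basis of $\A_j$, with squared norms $w_S=\prod_{a\in S}w_a$.

Write $A_j=\sum_{S\subset\hat B_j}c_j(S)w_S^{-1/2}u_S$, and let $f_j=\sum_S\overline{c_j(S)}e_S$. Then $f_j$ has definite parity and $\|f_j\|=\|\sigma_j^{1/4}A_j\sigma_j^{1/4}\|_2$. By (\ref{wick}),
\[
\tau(A_1\cdots A_d)=\langle f_1\wedge\dots\wedge f_d,\Omega_K\rangle,\qquad\text{where }K=W^{-1/2}C^\circ W^{-1/2}.
\]
The matrix $K$ is skew-symmetric and $\D(K)=0$. Since $C$ is Hermitian and $C^2\le I$,
\[
\D(KWK^*)=W^{-1/2}\big(\D(C^2)-\D(C)^2\big)W^{-1/2}\le W^{-1/2}W^2W^{-1/2}=W.
\]
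Thus $K$ is admissible, and Lemma \ref{pf} finishes the proof.
\end{proof}

\section{Determinantal processes}\label{dpp}

Let $X$ be a determinantal point process on a locally compact Polish space with a Radon reference measure. We assume that its kernel is a Hermitian, locally trace class operator $L$ with $0\le L\le I$; see \cite{sosh,lyons}. Examples include uniform spanning trees, the eigenvalues of GUE and complex Ginibre matrices, and the sine process.

\begin{thm}\label{det}
Let $B_1,\dots,B_d$ be disjoint Borel sets, and let $f_j$ be any square integrable function of $X\cap B_j$. Then
\[
\E\prod_{j=1}^d|f_j|\le\prod_{j=1}^d\big(\E|f_j|^2\big)^{1/2}.
\]
The exponent $2$ cannot be replaced by a smaller one, even for $d=2$.
\end{thm}

\begin{proof}
Suppose first that the space is finite. We may restrict to $\bigcup_jB_j$ and label its points so that the $B_j$ are intervals. Take the Gaussian state with $\tau(a_s^*a_t)=L_{ts}$ and $\tau(a_sa_t)=0$. Wick's rule gives $\tau(\prod_{s\in S}a_s^*a_s)=\det L_S$. So the commuting projections $a_s^*a_s$ have the joint law of the indicators of $X$. The function $|f_j|$ of these projections is an even self-adjoint element of $\A_j$, and Theorem \ref{holder} applies.

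In general, suppose next that the $f_j$ are bounded and depend only on the numbers of points in finitely many disjoint, relatively compact cells, with each $f_j$ using only cells contained in $B_j$. Restrict $L$ to the union of the cells, where it is trace class. The joint generating function of the counts is $\det(I+(z-1)L)$, where $z$ is constant on each cell. Choose an orthonormal basis of functions each supported in one cell, and let $L_k$ be the compression of $L$ to the first $k$ of them. Then $L_k$ is the kernel of a finite determinantal process, and $L_k\to L$ in trace norm. So the cell counts converge in law, and the inequality passes to the limit. Functions of this kind are dense among the square integrable functions of $X\cap B_j$. Fatou's lemma, along almost surely convergent subsequences, gives the general case.

For optimality, let $X$ be one uniform point of $\{1,2\}$. Take $f_1=\mathbf 1_{\{1\in X\}}$ and $f_2=\mathbf 1_{\{2\notin X\}}$. The inequality with exponent $p$ reads $1/2\le(1/2)^{2/p}$, so $p\ge2$.
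\end{proof}

The next corollary says that three standard bounds for independent blocks hold with the loss of a factor of $2$. Part (b) uses the usual duality between product and entropy inequalities, as in \cite{cll1}.

\begin{cor}
Let $\mathbb{P}$ be the law of $X$, and let $B_1,\dots,B_d$ be disjoint Borel sets.
\begin{enumerate}
\item[(a)] If the event $E_j$ depends only on $X\cap B_j$, then $\mathbb{P}(\bigcap_jE_j)^2\le\prod_j\mathbb{P}(E_j)$.
\item[(b)] For every law $\mathbb{Q}$ on configurations, $\sum_jD(\mathbb{Q}_j\|\mathbb{P}_j)\le2D(\mathbb{Q}\|\mathbb{P})$. Here $D$ is relative entropy and the subscript $j$ denotes the marginal on $B_j$.
\item[(c)] If $g_j$ is a function of $X\cap B_j$ with values in an interval of length $c_j$, then $\mathbb{P}\big(\sum_j(g_j-\E g_j)\ge t\big)\le\exp(-t^2/\sum_jc_j^2)$ for $t>0$.
\end{enumerate}
\end{cor}

\begin{proof}
For (a), take indicators. For (b), assume that the right side is finite and put $f_j=(d\mathbb{Q}_j/d\mathbb{P}_j)^{1/2}$. Theorem \ref{det} gives $\E\prod f_j\le1$, so the Gibbs variational inequality gives $D(\mathbb{Q}\|\mathbb{P})\ge\int\sum_j\log f_j\,d\mathbb{Q}$. For (c), Theorem \ref{det} and Hoeffding's lemma give $\E\exp(\lambda\sum_j(g_j-\E g_j))\le\exp(\lambda^2\sum_jc_j^2/4)$. Apply Markov's inequality with $\lambda=2t/\sum_jc_j^2$.
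\end{proof}

\section{Gaussian maximizers}\label{max}

For a Gaussian state $\tau$ with $d$ blocks, define
\[
\nu(\tau)=\max\big\{|\tau(Y_1\cdots Y_d)|:\ Y_j\in\A_j\text{ even or odd},\ \|Y_j\|_2=1\big\}.
\]
Given two systems with $d$ blocks each, we form their product on disjoint sets of modes and merge their $j$th blocks. For vectors, $\otimes$ means the wedge product on disjoint sets of modes.

\begin{thm}\label{gauss}
For every Gaussian state $\tau$ there are Gaussian density matrices $\rho_j\in\A_j$ with $\nu(\tau)=\tau(\rho_1^{1/2}\cdots\rho_d^{1/2})$. Moreover, $\nu(\tau\otimes\tilde\tau)=\nu(\tau)\nu(\tilde\tau)$ for all Gaussian states $\tau$ and $\tilde\tau$.
\end{thm}

\begin{proof}
Fix $\epsilon>0$. For quadratic $H_j\in\A_j$, put $X_j=e^{H_j}$ and $X=X_1\cdots X_d$, and consider
\[
\log\tau(X)-(1+\epsilon)\sum_j\log\|X_j\|_2.
\]
We have $\tau(X)\le\prod_j\|X_j\|_2$. Also $\|X_j\|_2\ge e^{\|H_j\|}$, since the spectrum of $H_j$ is symmetric. So the displayed function is at most $-\epsilon\sum_j\|H_j\|$, and it attains its maximum. At a maximum define the Gaussian states
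\[
\rho_j=X_j^2/\|X_j\|_2^2,\qquad\tau'(A)=\tau(X^{1/2}AX^{1/2})/\tau(X).
\]

The derivative of $e^{H_j}$ in a quadratic direction $Q\in\A_j$ is $X_j^{1/2}Q'X_j^{1/2}$, where $Q'=\int_{-1/2}^{1/2}e^{uH_j}Qe^{-uH_j}du$. The map $Q\mapsto Q'$ preserves the quadratic elements of $\A_j$. It is invertible, because its eigenvalues have the form $\int_{-1/2}^{1/2}e^{u\lambda}du$ with $\lambda$ real. Stationarity therefore gives
\[
\tau'(Q')=(1+\epsilon)\tr(\rho_jQ')\qquad\text{for all quadratic }Q'\in\A_j.
\]
Thus the covariance of the marginal $\sigma_j'$ of $\tau'$ is $1+\epsilon$ times that of $\rho_j$. Choose generators in which $\rho_j=\prod_s(1+t_sR_s)/2$. Then $\sigma_j'=\prod_s(1+(1+\epsilon)t_sR_s)/2$. So $\sigma_j'$ commutes with $\rho_j$, and $\sigma_j'\le(1+\epsilon)^{|B_j|}\rho_j$. In operator norm, this gives
\begin{equation}\label{cert}
\big\|(\sigma_j')^{1/4}X_j^{-1/2}\big\|^2\le(1+\epsilon)^{|B_j|/2}/\|X_j\|_2.
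\end{equation}

Let the $Y_j$ be as in the definition of $\nu$. Apply Theorem \ref{holder} to $\tau'$ and $A_j=X_j^{-1/2}Y_jX_j^{-1/2}$. Using (\ref{cert}), we get
\[
|\tau(Y_1\cdots Y_d)|=\tau(X)\,|\tau'(A_1\cdots A_d)|\le(1+\epsilon)^{m/2}\,\tau(\rho_1^{1/2}\cdots\rho_d^{1/2}).
\]
The operators $\rho_j^{1/2}$ are even and have Hilbert--Schmidt norm $1$. Letting $\epsilon\to0$ and using compactness of the set of Gaussian states proves the first assertion.

For the second, choose $\tilde X_j$ for $\tilde\tau$ in the same way. The bound (\ref{cert}) is multiplicative, so it holds for $\tau\otimes\tilde\tau$ with the operators $X_j\tilde X_j$. The last display then gives $\nu(\tau\otimes\tilde\tau)\le(1+\epsilon)^{(m+\tilde m)/2}\nu(\tau)\nu(\tilde\tau)$, and we let $\epsilon\to0$. Products of the Gaussian maximizers give the reverse inequality.
\end{proof}

We now compare Gaussian vectors with product vectors, in both directions. For a unit vector $\psi$ of definite parity, the \emph{Gaussian fidelity} $F(\psi)$ is the maximum of $|\langle T,\psi\rangle|^2$ over Gaussian unit vectors $T$. Put
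\[
\mu(\psi)=\max\big\{\langle\psi,\rho^{1/2}\psi\rangle:\ \rho\text{ a Gaussian density matrix}\big\}.
\]
For a Gaussian unit vector $T$ with $d$ blocks, let $G(T)$ be the maximum of $|\langle f_1\wedge\dots\wedge f_d,T\rangle|^2$ over unit vectors $f_j\in\Lambda(\C^{B_j})$ of definite parity. Thus $-\log G(T)$ is the \emph{geometric entanglement} of $T$. Write $\nu(T)$ for the value of $\nu$ at the state defined by $T$. A bar denotes complex conjugation in the basis $e_S$.

\begin{cor}\label{overlap}\leavevmode
\begin{enumerate}
\item[(a)] For unit vectors $\psi_1,\dots,\psi_k$ of definite parity,
\[
F\Big(\bigotimes_i\psi_i\Big)\le\prod_i\mu(\psi_i),\qquad
F\Big(\bigotimes_i(\psi_i\otimes\bar\psi_i)\Big)=\prod_i\mu(\psi_i)^2.
\]
\item[(b)] For Gaussian unit vectors $T_1,\dots,T_k$ with $d$ blocks each,
\[
G\Big(\bigotimes_iT_i\Big)\le\prod_i\nu(T_i),\qquad
G\Big(\bigotimes_i(T_i\otimes\bar T_i)\Big)=\prod_i\nu(T_i)^2.
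\]
The last maximum is attained with every $f_j$ even and Gaussian.
\end{enumerate}
\end{cor}

\begin{proof}
The projection onto a product of vectors of definite parity is the product of the local rank one projections, which are even. If $A$ is the projection onto $\psi$, then $\|A\|_2=1$ and $\|\sigma^{1/4}A\sigma^{1/4}\|_2=\langle\psi,\sigma^{1/2}\psi\rangle$. So the inequality in (a) follows from Theorem \ref{holder}, and the one in (b) from Theorem \ref{gauss}. Since conjugation preserves $\mu$ and $\nu$, we also get the upper bounds in the two equalities.

For the lower bounds we use the standard purification. Write a Gaussian density matrix $\rho$ as in Lemma \ref{facts}(b), and let $e_s'$ denote a second copy of the modes. Define the even Gaussian unit vector
\[
\Psi_\rho=(V\otimes\bar V)\bigwedge_s\big(\sqrt{1-p_s}+i\sqrt{p_s}\,e_s\wedge e_s'\big)
=(V\otimes\bar V)\sum_Si^{|S|^2}\sqrt{q_S}\,e_S\wedge e_S'.
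\]
The phase $i^{|S|^2}$ depends only on the parity of $|S|$. So for $\psi$ of definite parity,
\[
|\langle\Psi_\rho,\psi\otimes\bar\psi\rangle|=\sum_S\sqrt{q_S}\,|(V^*\psi)_S|^2=\langle\psi,\rho^{1/2}\psi\rangle.
\]
Choosing an optimal $\rho$ for each $\psi_i$ and multiplying the vectors $\Psi_\rho$ proves (a). For (b), take $\psi=T_i$ and $\rho=\rho_1\cdots\rho_d$ from Theorem \ref{gauss}. We can choose $V$ block by block, and then $\Psi_\rho=\Psi_{\rho_1}\wedge\dots\wedge\Psi_{\rho_d}$. Its overlap with $T_i\otimes\bar T_i$ has modulus $\nu(T_i)$. Again multiply over $i$.
\end{proof}

In particular, if $\psi$ and $T$ have real coefficients, then $F(\psi^{\otimes k})=\mu(\psi)^k$ and $G(T^{\otimes k})=\nu(T)^k$ for every even $k$. So two copies determine the rate for many copies. One copy need not: for the Gaussian vector $T=(e_1+e_2+e_3)/\sqrt3$ with three blocks, $G(T)=1/3$, while $\rho_j=\operatorname{diag}(2/3,1/3)$ shows that $\nu(T)\ge2/(3\sqrt3)>1/3$.

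\section{Removing the sign matrices}\label{signs}

We return to the sums of Section \ref{bound}, now without admissibility. For any skew-symmetric $K$ with $d$ blocks, let
\[
\kappa(K)=\max\,\langle\Omega_K,\rho_1^{1/2}\cdots\rho_d^{1/2}\Omega_K\rangle=\|\Omega_K\|^2\,\nu(\Omega_K/\|\Omega_K\|),
\]
where the maximum is over Gaussian density matrices $\rho_j$ on the blocks. The next corollary shows that permutations, signed permutations and orthogonal matrices all give the same growth rate. As in \cite{marc,gen}, the answer separates into functions of the input matrices.

\begin{cor}
Let $K^{(1)},\dots,K^{(k)}$ be complex skew-symmetric matrices with $d$ blocks each. Let $\mathscr{G}_n$ be closed groups with $\mathscr{P}_n\subset\mathscr{G}_n\subset O(n)$, and let $U$ be Haar distributed on $\mathscr{G}_n^d$. Then
\[
\lim_{n\to\infty}\Big(\E\prod_{i=1}^k|Z_{K^{(i)}}(U)|\Big)^{1/n}=\prod_{i=1}^k\kappa(K^{(i)})^2.
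\]
\end{cor}

\begin{proof}
Both $Z_K$ and $\kappa(K)$ are multiplicative under direct sums, the latter by Theorem \ref{gauss}. So it suffices to treat one matrix $K$. Put $\Theta=\Omega_{K\oplus\bar K}$ and $\Theta_n=\bigwedge_{x=1}^n\Theta^{(x)}$. Since $U$ is real, (\ref{cb}) gives $|Z_K(U)|=\langle\Theta_n,\Lambda(\hat U)\Theta_n\rangle$. Hence
\[
\E|Z_K(U)|=\|\Pi\,\Theta_n\|^2,
\]
where $\Pi$ projects onto the vectors fixed by $\mathscr{G}_n^d$. By Corollary \ref{overlap}(b), the maximum of $|\langle f_1\wedge\dots\wedge f_d,\Theta\rangle|$ over unit vectors of definite parity is $\kappa(K)$, and it is attained at even Gaussian vectors $f_j$.

For these maximizers, Lemma \ref{facts}(d) shows that $\bigwedge_xf_j^{(x)}$ is a limit of multiples of vectors $\Omega_{L\otimes I_n}$. It is therefore fixed by $O(n)$. This gives $\|\Pi\,\Theta_n\|^2\ge\kappa(K)^{2n}$.

For the upper bound, let $\mathcal H_j$ be the exterior algebra of the $j$th block of $K\oplus\bar K$. Decompose a vector fixed by $\mathscr{P}_n^d$ according to the set $J\subset[n]$ of copies of $\mathcal H_j$ in which it is odd. Each component is antisymmetric in the copies in $J$ and symmetric in the others. In particular it vanishes if $|J|>\dim\mathcal H_j$, which leaves $n^{O(1)}$ sets $J$. The projection onto the $r$th symmetric power of a fixed space equals its dimension, which is polynomial in $r$, times the average over unit vectors $f$ of the projections onto $f^{\otimes r}$ \cite{harrow}. Use this on the even copies, and an orthonormal basis on the odd copies, for every $j$. We find that $\Pi$ is dominated by a positive mixture, of total mass $n^{O(1)}$, of projections onto products $\bigwedge_x\bigwedge_jf_{j,x}^{(x)}$ of unit vectors of definite parity. Each of these has squared overlap at most $\kappa(K)^{2n}$ with $\Theta_n$. Thus $\|\Pi\,\Theta_n\|^2\le n^{O(1)}\kappa(K)^{2n}$.
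\end{proof}

Our method leaves two natural extensions unsettled.

\begin{que}
Does Theorem \ref{det} hold for every strongly Rayleigh measure? Is $G(T)$ attained at a product of Gaussian vectors for every Gaussian $T$, without the conjugate copy?
\end{que}

\end{document}
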